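# Rounding Smooth Handovers: Tight Bounds via Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Handover controllers based on smoothed online learning compute fractional associations of $I$ users to $J$ base stations, and measure handover cost by the Euclidean length of the resulting trajectory. These associations must then be rounded. We ask how much longer the trajectory has to become. Any unbiased rounding that treats users independently stretches it by $\Omega(\sqrt{IJ})$ in the worst case. We give an online unbiased rounding that batches handovers across users. On any $T$-slot trajectory that is independent of its coins, and for any $\epsilon\in(0,1]$, it loses at most $J+\epsilon I$ nats of proportional-fair utility per slot in expectation. Its expected stretch, up to an additive constant in the length, is $O\big(\sqrt{J\log I\,(\log(IT)+1/\epsilon)}\big)$. When $J$, $1/\epsilon$ and $\log_2T$ are at most $\sqrt I$, and $T\ge\sqrt I$, no online unbiased rounding with this utility loss does better by more than a constant factor. The dependence on $T$ persists even offline and without any load requirement.

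## I. Introduction

**Motivation.** A user equipment (UE) is served by one base station (BS) at a time, yet association algorithms usually work with fractions. The framework of Kalntis et al. [1] is a recent example. It rewards proportional-fair throughput and charges handovers (HOs) through a weighted Euclidean norm of the change in association. It learns a fractional trajectory and samples implementable associations from it. The sampling step adds a term linear in the horizon to the regret bound.

The Euclidean norm makes this step unusual. With equal delays, handing over $N$ UEs in one slot costs $\sqrt{2N}$, so HOs are cheaper in bulk. A fractional trajectory gets this discount for free: shifting a fraction $s$ of each of $I$ UEs between two BSs costs $s\sqrt{2I}$. If the UEs are rounded independently and $s\ll1/I$, the same shift costs about $\sqrt2\,sI$.

To keep the discount, a controller could move everyone together with probability $s$. However, UEs drift at different speeds and in different directions, and mass HOs upset the loads that the utility is meant to balance. This raises our question: *how much of the discount can indivisible users keep, and at what cost in load balance?*

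**Methods & Contributions.** We treat rounding as a problem of its own, with an arbitrary fractional trajectory as input. Its *stretch* is the factor by which it lengthens that trajectory. We reduce the problem to rounding one bit per UE, and synchronize the bits through shared random variables. The utility loss is then controlled by how much these variables reveal about each UE's association. For equal HO delays, we obtain the following.

- We design an online unbiased rounding, SYNC, with stretch $O\big(\sqrt{J\log I\,(\log(IT)+1/\epsilon)}\big)$ and utility loss at most $J+\epsilon I$ per slot (Theorem 1). To our knowledge, the best previous bound was $O(\sqrt{IJ})$.
- We prove that this stretch is optimal among online unbiased roundings with that loss, whenever $J,\,1/\epsilon,\,\log_2T\le\sqrt I\le T$ (Theorem 2 and Corollary 1).
- We show that two features of the result are unavoidable. Beating $\sqrt{IJ}$ requires both dependence between UEs and a guarantee that degrades with the horizon (Theorem 2).

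Unequal or time-varying delays multiply the upper bound by at most the square root of the largest delay ratio.

## II. Background & Related Work

**Handover Optimization.** Fractional association under logarithmic utility was studied by Ye et al. [4]. The Euclidean HO cost is used in [1] and in its extensions to conditional HOs [2], [3]. In [1], [2], the rounding error is bounded slot by slot through a variance estimate. If the samples are drawn afresh in every slot, even a constant fractional trajectory can cause HOs forever.

**Online Rounding.** Correlated sampling [5], [6] hands over each UE with probability at most the $\ell_1$ change of its fractional association. This is nearly optimal for additive costs, and gives stretch $\sqrt{2IJ}$ in the Euclidean norm. Couplings across time also appear in the shrinking dartboard algorithm [7], in caching [8], and with indicator switching costs [9]. We borrow the "first accepted proposal" rule from [5], [6] and the minimal-probability update from [7].

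The rounding of Kindler et al. [10] changes with probability proportional to Euclidean distance, but does not control the Euclidean size of the change. Lellmann et al. [11] give an approximate coarea formula for fields carrying one label per point. Our stretch is the constant in such a formula for curves carrying $I$ labels per slot.

**Joint Replenishment.** Costs that are concave in the batch size are classical in inventory theory. Cheung et al. [12] obtain a constant approximation for cardinality costs, and Bosman and Olver [13] a doubly logarithmic one for submodular costs. Both round by drawing on a shared view of all items. These are offline covering problems, in which an item may be ordered early at no risk to feasibility. We must reproduce given marginals in every slot, and Theorem 2 shows that no constant factor is then possible.

## III. System Model & Problem Statement

There are $I\ge2$ UEs, $J\ge2$ BSs, and slots $t=0,\dots,T$ with $T\ge2$. A *relaxed* association $x_t$ gives each UE $i$ a probability vector $x_i(t)=(x_{ij}(t))_j$. It is *integral* if all its entries are 0 or 1. The load of BS $j$ is $y_j(t)=\sum_ix_{ij}(t)$. Given peak rates $c_{ij}(t)>0$, the utility and HO cost of [1] are

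$$g_t(x_t)=\sum_{i,j}x_{ij}(t)\ln c_{ij}(t)-\sum_jy_j(t)\ln y_j(t),\qquad L(x)=\sum_{t=1}^T\|x_t-x_{t-1}\|_2 .$$

The objective is $F(x)=\sum_tg_t(x_t)-\gamma L(x)$, with $\gamma>0$. We take equal HO delays here and restore the weights in Sec. V.

A *rounding* maps a relaxed trajectory $x$, fixed independently of its coins, to a random integral trajectory $X$ with loads $Y_j(t)$. It is *online* if $X_t$ depends only on $x_0,\dots,x_t$ and the coins. It is *unbiased* if $\mathbb EX_t=x_t$ for all $t$. It has *stretch* $\alpha$ if

$$\mathbb E\,L(X)\le\alpha L(x)+1\quad\text{for every }x .$$

Let $D(a,b)=a\ln(a/b)-a+b$, with $D(0,0)=0$. This function is nonnegative, and it is subadditive by the log-sum inequality. For an unbiased rounding, the utility loss does not depend on the rates:

$$\Lambda_t:=g_t(x_t)-\mathbb E\,g_t(X_t)=\sum_j\mathbb E\,D\big(Y_j(t),y_j(t)\big).$$

If $Z\ge0$ has mean $\mu>0$ and variance $\sigma^2$, Jensen's inequality under the size-biased law gives

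$$\mathbb E\,D(Z,\mu)\le\mu\ln(1+\sigma^2/\mu^2)\le\min\{\sigma^2/\mu,\ \sigma\}.\tag{1}$$

In particular, sampling the UEs independently gives $\Lambda_t\le J$. For $\epsilon\in(0,1]$, we call an unbiased rounding *$\epsilon$-balanced* if $\Lambda_t\le J+\epsilon I$ for all $x$ and $t$. This allows $\epsilon$ nats per UE beyond the bound for independent sampling. Our goal is the least stretch of an online, unbiased, $\epsilon$-balanced rounding.

## IV. Algorithm Design and Analysis

**Rounding One Bit.** Suppose first that UE $i$ has a scalar input $z_i(t)\in[0,1]$, and needs a bit $b_i(t)$ that is on with probability $z_i(t)/2$. Let $\nu$ be the probability measure with density $3/4$ on $(0,1)$ and an atom of mass $1/4$ at $1$. Define soft thresholds with *level* $\theta\in(0,1]$ by

$$\phi_\theta(z)=\tfrac12\min\{1,z/\theta\}^4,\qquad\text{so that}\qquad\int\phi_\theta(z)\,d\nu(\theta)=z/2 .\tag{2}$$

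Set $\eta=\epsilon/400$ and $w(\theta)=\min\{1,\eta/\theta\}$. Let $\rho(\theta)=\min\{1,\eta^{3/2}\theta^{-1/2}\}$ for $\theta<\eta$, and $\rho(\theta)=0$ otherwise. Since $\rho\ge\eta$ on $(0,\eta)$, the measure $d\nu/\rho$ on this interval has mass less than one.

> **Procedure BIT**
>
> *Initialize.* Draw a shared level $\Theta$ with law $d\nu/\rho$ on $(0,\eta)$, and put $\Theta=1$ with the remaining probability. Each UE independently becomes a *follower* with probability $\rho(\Theta)$, and then takes $\theta_i=\Theta$. Otherwise it draws $\theta_i$ from $\nu$ conditioned on $[\eta,1]$. It sets $b_i(0)=1$ with probability $\phi_{\theta_i}(z_i(0))$.
>
> *In slot $t\ge1$,* draw a shared uniform $U_t\in[0,1)$. Each UE does the following.
> 1. Put $p=\phi_{\theta_i}(z_i(t-1))$ and $p'=\phi_{\theta_i}(z_i(t))$.
> 2. Put $r_i=(p-p')_+/p$ if its bit is on, and $r_i=(p'-p)_+/(1-p)$ if it is off.
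> 3. Put $q_i=\max\{r_i,w(\theta_i)\}$. With a private coin, set $R_i=r_i/q_i$ with probability $q_i$, and $R_i=0$ otherwise.
> 4. Flip the bit if $U_t<R_i$.

The shared $U_t$ makes flips coincide. The shared level makes UEs with small inputs be on at the same time, so that they can later be switched off in bulk. The functions $w$ and $\rho$ thin out the batches to protect the loads.

**Online Algorithm.** To handle $J$ BSs, each UE spreads its association over $4J$ *ports*. Cut $Jx_{ij}(t)$ into pieces of value $\min\{1,(Jx_{ij}(t)-k+1)_+\}$, for $k=1,\dots,J$. Fewer than $2J$ pieces of a UE are positive in any slot.

A piece that becomes positive takes the first available port that was vacant in the previous slot. It keeps that port while it stays positive. The value $z_{i,n}(t)$ of port $n$ is the value of its piece, or zero if the port is vacant. Writing $\Delta$ for the change over one slot, we have

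$$\sum_n|\Delta z_{i,n}|=J\|\Delta x_i\|_1,\qquad\sum_n|\Delta z_{i,n}|^2\le J^2\|\Delta x_i\|_2^2 .\tag{3}$$

A port that is positive in two consecutive slots carries the same BS in both.

> **Algorithm 1: SYNC**
> 1. Run independent copies $m=1,2,\dots$ of BIT.
> 2. For each copy, each UE independently picks a uniformly random port, once and for all. It uses the value of that port as its input to the copy.
> 3. In each slot, each UE finds the first copy in which its bit is on. It joins the BS carried by the corresponding port.

**Performance Analysis.** We first bound the behavior of one copy. Let $\mathcal F=(\Theta,U_1,\dots,U_T)$ be its shared randomness, and let $\mathrm{MI}$ denote mutual information in nats. All proofs are in the appendix.

*Lemma 1.* For any fixed inputs, BIT satisfies the following.

(a) $\Pr(b_i(t)=1)=z_i(t)/2$ and $\Pr(b_i(t)\ne b_i(t-1))=|\Delta z_i|/2$.

(b) The UEs are independent given $\mathcal F$, and $\mathrm{MI}(b_i(t);\mathcal F)\le50\eta$.

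(c) Let $S$ be a fixed set of UEs, and let $N$ be the number of them that flip in slot $t$. For every $\delta\in(0,\eta^3]$,

$$\mathbb E\sqrt N\le\sqrt{12(1+\ln I)}\,\Big[\sqrt{\ln(1/\delta)+3/\eta}\;\|(\Delta z_i)_{i\in S}\|_2+\delta\sqrt{|S|}\Big].$$

Only the first few copies matter, which leads to the main guarantee.

*Theorem 1.* For every $\epsilon\in(0,1]$, SYNC is online, unbiased and $\epsilon$-balanced. It has stretch

$$\alpha=40\sqrt{J\,(1+\ln I)\,\big(\ln(IT)+2400/\epsilon\big)} .$$

Moreover, it hands over UE $i$ in slot $t$ with probability at most $\|x_i(t)-x_i(t-1)\|_1$.

**Discussion.** Every unbiased rounding hands over UE $i$ with probability at least $\frac12\|\Delta x_i\|_1$. Thus SYNC makes at most twice the minimum expected number of HOs, and its gain comes from their timing. The same bound shows that its stretch never exceeds $\sqrt{2IJ}$. We have not optimized the constants, and the stated $\alpha$ is below $\sqrt{2IJ}$ only for very large $I$.

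It suffices to maintain $\lceil16\ln(IT)\rceil$ copies. A UE needs more with probability at most $(IT)^{-2}$ per slot, and these can be generated by replaying the stored inputs. The expected work per slot is therefore $O(I(J+\log(IT)))$ real-arithmetic operations.

## V. Extensions

**Heterogeneous and Time-varying Delays.** Let $L_A(x)=\sum_t\big(\sum_{i,j}a_{ij}(t)(\Delta x_{ij})^2\big)^{1/2}$, with weights $a_{ij}(t)\in[a_{\min},a_{\max}]$. SYNC never reads the weights. Comparing norms gives, for all such weights at once,

$$\mathbb E\,L_A(X)\le\alpha\sqrt{a_{\max}/a_{\min}}\;L_A(x)+\sqrt{a_{\max}} .$$

**Short Neighbor Lists.** Suppose each $x_i(t)$ has at most $d$ positive entries, in positions that may change with time. Cutting $d\,x_{ij}(t)$ into pieces and using $4d$ ports leaves the proof unchanged. The factor $J$ in $\alpha$ becomes $d$, and the rounding remains $\epsilon$-balanced.

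**Learners and Oracles.** For any relaxed controller whose iterates do not depend on the rounding's coins, Theorem 1 gives

$$\mathbb E\,F(X)\ge F(x)-\gamma(\alpha-1)L(x)-\gamma-(J+\epsilon I)(T+1).$$

This covers offline solutions of the concave relaxation. It also covers gradient methods that evaluate gradients at relaxed points, whereas the algorithm of [1] uses the rounded point. The load term remains linear in $T$, so we do not claim sublinear regret.

## VI. Performance Limits

Each factor in Theorem 1 has a cause. The factor $\log I$ counts the speed scales that UEs can occupy, and $\log T$ counts the time scales on which they can oscillate. The term $1/\epsilon$ arises because balanced loads limit how many UEs can share a rare state.

*Theorem 2.*

(a) Let $H$ be an integer with $1\le H\le\min\{I,\log_2T\}$. Every unbiased rounding, even one that sees the whole trajectory, has stretch at least
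$$\alpha_0=\tfrac1{24}\sqrt{JH\max\{1,\ln(I/H)\}} .$$

(b) Suppose $J\le\sqrt I\le T$ and $I^{-1/2}\le\epsilon\le1/64$. Every online, unbiased, $\epsilon$-balanced rounding has stretch $\Omega\big(\sqrt{J\ln I/\epsilon}\big)$.

(c) Suppose $T\ge3$. Every unbiased rounding under which the UEs are independent within each slot has stretch at least $\sqrt{IJ}/6$.

Taking $H=I$ in (a) shows that no bound valid for all horizons can beat $\sqrt{IJ}$ by more than a constant. This includes every slot-by-slot bound of the form $\mathbb E\|\Delta X\|_2\le\alpha\|\Delta x\|_2$ that holds for all $T$. For shorter horizons, the bounds combine as follows.

*Corollary 1.* Let $\epsilon\in(0,1]$, and suppose $J,\,1/\epsilon,\,\log_2T\le\sqrt I\le T$. The least stretch of an online, unbiased, $\epsilon$-balanced rounding is

$$\Theta\Big(\sqrt{J\,\ln I\,\big(\ln T+1/\epsilon\big)}\Big).$$

Without the balance requirement it is $\Theta(\sqrt{J\ln I\ln T})$, both online and offline.

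Finally, the bound in (a) is an integrality gap of the objective itself, so a biased rounding cannot avoid it.

*Proposition 1.* In the setting of Theorem 2(a), and for every $\gamma>0$, there are rates $c_{ij}(t)>0$ and a relaxed trajectory $x$ with $L(x)>0$ such that every integral trajectory $X$ satisfies
$$F(X)\le F(x)-\gamma(\alpha_0-1)L(x).$$

## VII. Conclusions

Fractional associations obtain a bulk discount from the Euclidean HO cost. In the range of Corollary 1, and for a fixed per-UE utility allowance, indivisible UEs can recover this discount up to a factor of order $\sqrt{J\log I\log T}$, and no better. Doing so requires correlating the UEs. The results also show what this cost function asks of a network: it rewards simultaneous HOs, so it suits systems in which batched signaling really is cheaper. The optimal dependence on widely differing delays remains open.

## Appendix

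**Proof of Lemma 1.**

*(a)* By construction, each $\theta_i$ has law $\nu$. Given its level and current value, a bit flips with probability $q_i(r_i/q_i)=r_i$. By induction, it is on with probability $\phi_{\theta_i}(z_i(t))$ and changes with probability $|p-p'|$. Since $\phi_\theta$ is nondecreasing, both claims follow from (2).

*(b)* All randomness outside $\mathcal F$ is private, which gives conditional independence. Fix a UE and a level $\theta$, and write $w=w(\theta)$. Let $\tilde p_\theta$ be the probability that the bit is on in the current slot, given this level and the $U$'s. We claim that

$$\operatorname{Var}\tilde p_\theta\le w\,p(1-p),\qquad\text{where }p=\mathbb E\tilde p_\theta .\tag{4}$$

The variance is zero in slot 0. Suppose the mean falls from $p$ to $p'=p(1-r)$. Then $\tilde p_\theta$ is multiplied by $1-\xi$, where $\xi=q\,\mathbf 1\{U_t<r/q\}$ and $q=\max\{r,w\}$. The variable $\xi$ is independent of the past. It has mean $r$ and variance $r(q-r)\le wr(1-r)$. Since $\mathbb E\tilde p_\theta^{\,2}\le p$, the new variance is at most

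$$(1-r)^2wp(1-p)+p\,wr(1-r)=wp'(1-p').$$

If the mean rises, apply the same argument to $1-\tilde p_\theta$. This proves (4).

Now let $z=z_i(t)$, $\mu=z/2$ and $\tilde p=\Pr(b_i(t)=1\mid\mathcal F)$. Then

$$\tilde p=(1-\rho(\Theta))\,\bar p+\rho(\Theta)\,\tilde p_\Theta ,$$

where $\bar p$ is the average of $\tilde p_\theta$ under $\nu$ conditioned on $[\eta,1]$. Direct integration gives

$$\int\sqrt{\phi_\theta(z)/\theta}\,d\nu=\tfrac1{\sqrt2}\big(2\sqrt z-z^2/4\big)\le2\sqrt\mu .$$

By (4) and Minkowski's inequality, $\bar p$ has standard deviation at most $2\sqrt{\eta\mu}/(1-3\eta/4)\le3\sqrt{\eta\mu}$. Also, $|\tilde p-\bar p|\le\rho(\Theta)$ and $\mathbb E\rho(\Theta)^2=\int_0^\eta\rho\,d\nu\le\frac32\eta^2$. Hence $\tilde p$ has standard deviation $\sigma\le3\sqrt{\eta\mu}+2\eta$.

The mutual information equals $\mathbb ED(\tilde p,\mu)+\mathbb ED(1-\tilde p,1-\mu)$. Since $\mu\le1/2$, inequality (1) bounds each term by $\min\{\sigma^2/\mu,\sigma\}$. This is at most $25\eta$ if $\mu\ge\eta$, and at most $5\eta$ otherwise.

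*(c)* The vector $R=(R_i)_{i\in S}$ is independent of $U_t$. Sort it as $R_{(1)}\ge R_{(2)}\ge\cdots$. By Cauchy–Schwarz,

$$\mathbb E[\sqrt N\mid R]=\sum_kR_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\sum_k\frac{R_{(k)}}{\sqrt k}\le\sqrt{1+\ln I}\;\|R\|_2 .\tag{5}$$

It remains to bound $\mathbb E\|R\|_2$. For $i\in S$, put $v_i=|\Delta z_i|$ and $\bar z_i=\max\{z_i(t-1),z_i(t)\}$. UEs with $v_i=0$ never flip and can be discarded. For the others, define $\kappa_i(\theta)=\bar z_i^{-1}\min\{1,\bar z_i/\theta\}^2$. Then

$$v_i\kappa_i(\theta)\le1,\qquad\int\theta\,\kappa_i(\theta)^2\,d\nu=\tfrac34-\tfrac18\bar z_i^2\le\tfrac34 .\tag{6}$$

Condition on $\Theta$ and on $\theta_i=\theta$. Because $p,p'\le1/2$, we have $\mathbb Er_i^2\le(p-p')^2/\phi_\theta(\bar z_i)$ in either direction of change. Moreover, $\phi_\theta(\bar z_i-v_i)\ge(1-v_i/\bar z_i)^4\phi_\theta(\bar z_i)$, so $|p-p'|\le4\phi_\theta(\bar z_i)v_i/\bar z_i$. Therefore

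$$\mathbb ER_i^2=\mathbb E[r_i^2/q_i]\le8v_i^2\kappa_i(\theta)^2/w(\theta).\tag{7}$$

Split $R$ into the part $R'$ of the followers and the remainder $R''$. On $[\eta,1]$ we have $1/w(\theta)=\theta/\eta$. So (6) and (7) give $\mathbb E\|R''\|_2^2\le6\|v\|_2^2/\eta$.

For the followers, $w=1$. Conditioning on $\Theta$ and applying Jensen's inequality gives

$$\mathbb E\|R'\|_2\le\int_0^\eta\Big(8\rho(\theta)\sum_iv_i^2\kappa_i(\theta)^2\Big)^{1/2}\frac{d\nu}{\rho(\theta)} .$$

On $(0,\delta]$ we have $\rho=1$, so this range contributes at most $\delta\sqrt{6|S|}$. By Cauchy–Schwarz and (6), the rest is at most

$$\sqrt6\,\|v\|_2\Big(\int_\delta^\eta\frac{d\nu}{\theta\rho(\theta)}\Big)^{1/2}\le\sqrt6\,\|v\|_2\sqrt{\ln(1/\delta)+2/\eta}.$$

The last step uses $1/\rho\le1+\eta^{-3/2}\theta^{1/2}$. Add the two parts, use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$, and substitute into (5). ∎

**Proof of Theorem 1.** The algorithm is online by construction.

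*Marginals.* Fix a UE and a slot. In any one copy, its bit is on with a port carrying BS $j$ with probability $\frac1{4J}\cdot\frac{Jx_{ij}(t)}2=x_{ij}(t)/8$. The copies are i.i.d. Hence the index $K$ of the first copy with its bit on is geometric with mean 8, and the selected BS has law $x_i(t)$.

*Handovers.* If $K$ is the same in slots $t-1$ and $t$, the corresponding port is positive in both, so the UE stays. Let $S_m$ be the set of UEs whose bits in copies $1,\dots,m-1$ are all off in slot $t-1$. A UE that is handed over thus belongs to $S_m$ and flips in copy $m$, where $m$ is the smaller of its two values of $K$.

The set $S_m$ is independent of copy $m$, and contains each UE with probability $(7/8)^{m-1}$. By Lemma 1(a) and (3), the HO probability of UE $i$ is at most

$$\sum_m(7/8)^{m-1}\frac{J\|\Delta x_i\|_1}{8J}=\|\Delta x_i\|_1 .$$

Let $N_m$ count the members of $S_m$ that flip in copy $m$. Then $\|\Delta X\|_2\le\sqrt2\sum_m\sqrt{N_m}$. Take $\delta=\eta^3/(IT)$ and $\Gamma=\ln(1/\delta)+3/\eta\le\ln(IT)+6/\eta$. Apply Lemma 1(c) conditionally on $S_m$ and on the ports chosen for copy $m$. Averaging with Jensen's inequality and (3) gives

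$$\mathbb E\sqrt{N_m}\le(7/8)^{(m-1)/2}\sqrt{12(1+\ln I)}\,\Big[\tfrac12\sqrt{J\Gamma}\,\|\Delta x\|_2+\delta\sqrt I\Big].$$

The geometric factors sum to less than 16. Summing over $m$ and $t$, and using $1+\ln I\le I$, we get

$$\mathbb E\,L(X)\le8\sqrt{24J(1+\ln I)\Gamma}\;L(x)+16\sqrt{24}\,\eta^3\le\alpha L(x)+1 .$$

*Loads.* Fix a slot, and let $\mathcal G=(\mathcal F_m)_m$ collect the shared randomness of all copies. For a given UE, let $O_m$ be the pair consisting of its port and its current bit in copy $m$. The port is independent of $\mathcal F_m$, so Lemma 1(b) gives $\mathrm{MI}(O_m;\mathcal F_m)\le50\eta$.

The pairs $(O_m,\mathcal F_m)$ are i.i.d., and the UE's association is a function of the stopped word $(O_1,\dots,O_K)$. The probability of this word is a product over its letters, both unconditionally and given $\mathcal G$. Data processing and Wald's identity therefore give

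$$\mathrm{MI}(X_i(t);\mathcal G)\le\mathbb E\sum_{m\le K}\ln\frac{\Pr(O_m\mid\mathcal F_m)}{\Pr(O_m)}=8\,\mathrm{MI}(O_1;\mathcal F_1)\le\epsilon .$$

Put $\tilde x_{ij}=\mathbb E[X_{ij}(t)\mid\mathcal G]$ and $\tilde y_j=\sum_i\tilde x_{ij}$. Then

$$\Lambda_t=\sum_j\mathbb ED(Y_j,\tilde y_j)+\sum_j\mathbb ED(\tilde y_j,y_j).$$

The UEs are independent given $\mathcal G$, so $\operatorname{Var}(Y_j\mid\mathcal G)\le\tilde y_j$. By (1), the first sum is at most $J$. By subadditivity, the second is at most

$$\sum_{i,j}\mathbb ED(\tilde x_{ij},x_{ij})=\sum_i\mathrm{MI}(X_i(t);\mathcal G)\le\epsilon I .\qquad∎$$

**Proof of Theorem 2.** Split the BSs into groups $\mathcal J_1$ and $\mathcal J_0$, of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$. Given scalars $z_i(t)\in[0,1]$, spread mass $z_i(t)$ evenly over $\mathcal J_1$ and the rest evenly over $\mathcal J_0$. Then $L(x)\le3L(z)/\sqrt{2J}$, where $L(z)=\sum_t\|\Delta z\|_2$.

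Call a UE *on* when it is served in $\mathcal J_1$, which happens with probability $z_i(t)$. Let $N_t$ count the UEs that change group in slot $t$, and let $V=\mathbb E\sum_t\sqrt{N_t}$. Then $\mathbb EL(X)\ge\sqrt2\,V$.

Consider a possibly random input with $V\ge V_0$ and $L(z)\le L_0$. We claim that the stretch satisfies

$$\alpha\ge\frac{\sqrt J\,V_0}{3L_0}\qquad\text{whenever }\max\{V_0,L_0\}\ge\sqrt2 .\tag{8}$$

The definition of stretch gives $\alpha\ge\sqrt J(2V_0-\sqrt2)/(3L_0)$, which proves (8) if $V_0\ge\sqrt2$. Applying this case to a single UE with inputs $0,1,0$ shows that $\alpha\ge\sqrt J/3$. That settles the remaining case, in which $V_0<L_0$.

In (a) and (b), the input is constant after slot $2^H$. For $1\le h\le H$, a *window of scale $h$* is an interval $W=[s,s+2^h]\subseteq[0,2^H]$ with $s$ a multiple of $2^h$. For an interval $W=[s,s']$, write $N(W)=\sum_{s<t\le s'}N_t$.

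*(a)* Let $n=\lfloor I/H\rfloor$ and $\chi=\sum_{k\le n}1/k\ge\max\{1,\ln(I/H)\}$. Label $Hn$ of the UEs by pairs $(h,k)$ with $h\le H$ and $k\le n$. Give them the inputs

$$z_{h,k}(t)=2^{1-H}k^{-1/2}\operatorname{dist}(t,2^h\mathbb Z),$$

and give all other UEs input zero. Each labeled UE moves by $2^{1-H}k^{-1/2}$ per slot, so $L(z)=2\sqrt{H\chi}$.

Let $W^-$ and $W^+$ be the halves of a window $W$. By concavity, $\sqrt a+\sqrt b-\sqrt{a+b}\ge(2-\sqrt2)\sqrt{\min\{a,b\}}$. Telescoping over the binary tree of windows gives

$$\sum_t\sqrt{N_t}\ge\tfrac12\sum_W\sqrt{\min\{N(W^-),N(W^+)\}} .$$

For $W$ of scale $h$, let $B_W$ be the set of $k$ such that UE $(h,k)$ is on at the midpoint. These UEs are almost surely off at both endpoints, so the minimum is at least $|B_W|$. Since $\sqrt{|B_W|}\ge\frac12\sum_{k\in B_W}k^{-1/2}$, unbiasedness gives $\mathbb E\sqrt{|B_W|}\ge2^{h-H}\chi/2$.

There are $2^{H-h}$ windows of scale $h$. Hence $V\ge H\chi/4$, and (8) gives (a).

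*(b)* Put $\zeta=64\epsilon\le1$, $H=\lfloor\log_4(\epsilon I)\rfloor$ and $n_h=\lceil8\cdot4^h/\zeta\rceil\le9\cdot4^h/\zeta$. The assumptions give $H\ge\frac14\log_4I$, $2^H\le T$ and $\sum_hn_h\le I/2$.

For each window $W$ of scale $h$, independently choose a uniformly random set $S_W$ of $n_h$ UEs. Let $z_i(t)$ be the minimum of $\zeta$ and of all the numbers

$$\zeta\,2^{1-h}\,|t-\operatorname{mid}(W)|,$$

over all scales $h$ and all windows $W\ni t$ of that scale with $i\in S_W$. Thus the members of $S_W$ are pulled down to zero at the midpoint of $W$, and $W$ has no effect at its own endpoints.

In each slot, $\|\Delta z\|_2^2\le\sum_hn_h\zeta^24^{1-h}\le36\zeta H$. We may therefore take $L_0=6\cdot2^H\sqrt{\zeta H}$, and $L_0\ge24\epsilon\sqrt I\ge24$.

Fix a window $W=[s,s+2^h]$, and let $M$ be the number of UEs that are on in slot $s$. Condition first on the whole input. At least $I/2$ UEs have $z_i(s)=\zeta$, so $\mu:=\mathbb EM\ge32\epsilon I$. By subadditivity and balance,

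$$\mathbb ED(M,\mu)\le\Lambda_s\le J+\epsilon I\le2\epsilon I .$$

If $M\le\mu/2$, then $D(M,\mu)\ge\mu/8\ge4\epsilon I$. So $M\ge\zeta I/4$ with probability at least $1/2$.

Now remove the conditioning. The input up to slot $s$ does not depend on $S_W$, and the rounding is online. Hence $S_W$ is independent of $X_s$. Given any $X_s$ with $M\ge\zeta I/4$, the number of members of $S_W$ that are on is hypergeometric. Its mean is $\lambda\ge2\cdot4^h\ge8$ and its variance is at most $\lambda$. By Chebyshev's inequality, it is at least $4^h$ with probability at least $1/2$. All these UEs are off at the midpoint, so

$$\Pr\big(N(W)\ge4^h\big)\ge1/4 .$$

To add up the scales, we use two deterministic inequalities:

$$2^h\,\mathbf 1\{N(W)\ge4^h\}\le\sum_{s<t\le s+2^h}\min\{2^{-h}N_t,\,2^h\},\qquad\sum_h\min\{2^{-h}N_t,\,2^h\}\le4\sqrt{N_t}.$$

The first is immediate if some $N_t\ge4^h$; otherwise its right side equals $2^{-h}N(W)$. The second is a sum of two geometric series. Summing over all windows gives $V\ge H2^H/16$. By (8),

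$$\alpha\ge\frac{\sqrt{JH/\epsilon}}{2304}=\Omega\big(\sqrt{J\ln I/\epsilon}\big).$$

*(c)* Let every $z_i(t)$ equal $0$ in even slots and $1/I$ in odd slots. Then $L(z)=T/\sqrt I$. By independence, some UE is on in a given odd slot with probability at least $1-1/e>1/2$. Hence $V\ge T/2\ge\sqrt2$, and (8) applies. ∎

**Proof of Corollary 1.** Since $I\le T^2$, Theorem 1 gives the upper bounds; take $\epsilon=1$ for the second statement. Theorem 2(a) with $H=\lfloor\log_2T\rfloor\le\sqrt I$ gives $\Omega(\sqrt{J\ln I\ln T})$. This suffices for the second statement, and for the first when $\epsilon>1/64$. For $\epsilon\le1/64$, take the larger of this bound and that of Theorem 2(b). ∎

**Proof of Proposition 1.** Let $\hat L(x)$ be the least value of $\mathbb EL(X)$ over distributions on integral trajectories with mean $x$. As the value of a linear program, $\hat L$ is convex and piecewise linear. It agrees with $L$ on integral trajectories.

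For the trajectory in Theorem 2(a), the proof above gives $\hat L(x)\ge\sqrt2\,H\chi/4$ and $L(x)\le6\sqrt{H\chi/(2J)}$. Hence $\hat L(x)\ge2\alpha_0L(x)>0$. Move $x$ slightly toward the uniform association. All loads become positive, and $\hat L(x)\ge\alpha_0L(x)>0$ still holds by continuity.

Let $\psi$ be a subgradient of $\hat L$ at this $x$, and set $c_{ij}(t)=y_j(t)\,e^{\gamma\psi_{ij}(t)}$. Every integral trajectory $X$ then satisfies

$$\sum_t\big(g_t(X_t)-g_t(x_t)\big)=\gamma\langle\psi,X-x\rangle-\sum_{t,j}D\big(Y_j(t),y_j(t)\big)\le\gamma\big(L(X)-\alpha_0L(x)\big).$$

Rearranging proves the claim. ∎

## References

[1] M. Kalntis, A. Lutu, J. Omaña Iglesias, F. A. Kuipers, and G. Iosifidis, "Smooth handovers via smoothed online learning," arXiv:2501.08099, 2025.

[2] M. Kalntis, F. A. Kuipers, and G. Iosifidis, "CHOMET: Conditional handovers via meta-learning," arXiv:2507.07581, 2025.

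[3] M. Kalntis, G. Iosifidis, J. Suárez-Varela, A. Lutu, and F. A. Kuipers, "Meta-learning-based handover management in NextG O-RAN," arXiv:2512.22022, 2025.

[4] Q. Ye, B. Rong, Y. Chen, M. Al-Shalash, C. Caramanis, and J. G. Andrews, "User association for load balancing in heterogeneous cellular networks," arXiv:1205.2833, 2012.

[5] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[6] T. Holenstein, "Parallel repetition: Simplifications and the no-signaling case," in *Proc. STOC*, 2007.

[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[8] T. Si Salem, G. Neglia, and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588, 2021.

[9] N. Mhaisen and G. Iosifidis, "Dynamic regret in online convex optimization with indicator switching costs," arXiv:2609.30556, 2026.

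[10] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," in *Proc. FOCS*, 2008.

[11] J. Lellmann, F. Lenzen, and C. Schnörr, "Optimality bounds for a variational relaxation of the image partitioning problem," arXiv:1112.0974, 2011.

[12] M. Cheung, A. N. Elmachtoub, R. Levi, and D. B. Shmoys, "The submodular joint replenishment problem," *Math. Program.*, 2016.

[13] T. Bosman and N. Olver, "Improved approximation algorithms for inventory problems," arXiv:1912.00101, 2019.
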